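# The price of causality in episodic stabilization of linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic controllers for discrete-time linear time-varying systems are certified by quadratic Lyapunov functions that contract by a factor $\lambda_c$ per step and grow by at most $\lambda_d$ per update. With episodes of length $\tau$, stability follows from $\lambda_c^\tau\lambda_d<1$. We ask what remains of this condition when the certificate is only known to exist and the controller cannot see the future. For plants with $n\ge2$ states that are constant on each episode, we construct a feedback that uses the current and past plant matrices and stabilizes whenever $\lambda_c^\tau\lambda_d^{(n-1)^2}<1$. With at least $n-2$ inputs, the exponent is optimal: if the product exceeds one, every deterministic causal controller diverges on some certified plant. We also give a data-based version of the feedback, whose guarantee depends on the mismatch between data and plant. For a common Lyapunov function and at least $n-2$ inputs, we determine how often the controller may erase its memory, up to an additive constant.

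## I. Introduction

An adaptive controller for a linear time-varying (LTV) system must commit to a design before knowing how the plant will change. In the framework of Iannelli and Postoyan [1], each episode starts by selecting a gain $K$ and a Lyapunov matrix $S$ among the solutions of a data-based linear matrix inequality (LMI). Stability is proved by weighing the decay within episodes against the jumps of $S$ between them [1, Theorems 2 and 4]. These conditions concern the matrices that the algorithm happens to select, and [1] leaves their relation to the plant for further study. A natural improvement would be to assume only that the plant *admits* suitable matrices. We determine how far this improvement is possible.

The underlying dwell-time argument is classical [2]. For a known family of modes, gains and Lyapunov matrices can be designed jointly offline [3], the benefit of preview can be analyzed by LMIs [4], and the role of memory has recently been clarified [5]. Here, future modes are not known even as a set. The closest setting is that of Qu et al. [6], who stabilize without predictions when the input matrix has full row rank and use short-term predictions otherwise. For unknown plants, [7]–[9] give sufficient conditions in terms of the frequency or size of the plant variations. To our knowledge, no earlier result quantifies the dwell time lost because the Lyapunov functions are not known in advance.

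For $n\ge2$ states, $m$ inputs and plants that are constant on episodes of length $\tau$, we prove the following.

- A controller that sees the current and past matrices needs at most $(n-1)^2$ times the classical dwell time $\ln\lambda_d/\ln(1/\lambda_c)$, whatever the conditioning of the certificate (Section V).
- For sufficiently ill-conditioned certificates, every deterministic causal controller needs at least $1+n\min\{m,n-2\}$ times the classical dwell time (Section VI). This covers every deterministic selection, triggering and exploration rule that could be added to [1].

The two factors coincide when $m\ge n-2$. Thus causality costs nothing in dimension two, and costs exactly a factor four for three states and one input. If the jumps of $S$ are bounded in both directions, the exact factor for $m\ge n-2$ is $n-1$. Section VII treats controllers with limited memory.

The controller rests on a maximum of quadratic forms, a known type of Lyapunov function [10]. The new ingredient is to maximize the *adjugates* of the LMI variables, which makes a minimax argument possible (Section III). The sets over which we maximize are inspired by the work functions of convex body chasing [11], a technique applied to plant models in [9]. The lower bound borrows the elimination idea of the paging adversary [12] and adds a rule for balancing the eliminations.

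## II. Notation

The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms, $e_i$ the $i$th coordinate vector, and $M^\dagger$ the pseudoinverse. The positive semidefinite and positive definite cones are $\mathbb S^n_{\succeq0}$ and $\mathbb S^n_{\succ0}$. The adjugate of $P$ is $\operatorname{adj}P$, which equals $\det(P)P^{-1}$ when $P$ is invertible. Throughout, $n\ge2$ and $m\ge1$.

For $S,S'\succ0$, let $\nu(S,S'):=\min\{\nu:S'\preceq\nu S\}$. Given $S_1,\dots,S_j\succ0$, complete the list with $S_0=S_{j+1}=I$ and define
$$\Gamma:=\prod_{i=0}^{j}\nu(S_i,S_{i+1}),\qquad \Gamma^{\leftarrow}:=\prod_{i=0}^{j}\nu(S_{i+1},S_i).$$
Thus $\Gamma$ is the product of the jump factors times $\lambda_{\max}(S_1)/\lambda_{\min}(S_j)$. It is the contribution of the updates to the conditions of [1, Theorem 2].

## III. Adjugate Lyapunov functions

This section does not depend on a plant model. Call $\mathcal W\subset\mathbb S^n_{\succeq0}$ *regular* if it is compact, convex and contains a positive definite matrix. For such a set, let
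$$V_{\mathcal W}(x):=\max_{P\in\mathcal W}x^\top(\operatorname{adj}P)x .$$
If the columns of $N_x$ form an orthonormal basis of $x^\perp$, an orthogonal change of coordinates gives
$$x^\top(\operatorname{adj}P)x=|x|^2\det(N_x^\top PN_x).\tag{1}$$
Hence $0\preceq P\preceq P'$ implies $0\preceq\operatorname{adj}P\preceq\operatorname{adj}P'$, and $\sqrt{V_{\mathcal W}}$ is a norm.

### A. A minimax property

We use Sion's theorem [13]. It states that $\inf_{\mathcal Y}\max_{\mathcal W}f=\max_{\mathcal W}\inf_{\mathcal Y}f$ whenever $\mathcal W$ is compact and convex, $\mathcal Y$ is convex, and $f$ is continuous, quasi-concave on $\mathcal W$ and quasi-convex on $\mathcal Y$.

**Lemma 1.** Let $\mathcal W$ be regular, $\mathcal Y\subset\mathbb R^n$ closed and convex, $x\in\mathbb R^n$ and $\lambda>0$. Suppose that each positive definite $P\in\mathcal W$ admits $y\in\mathcal Y$ with $y^\top P^{-1}y\le\lambda x^\top P^{-1}x$. Then $\min_{y\in\mathcal Y}V_{\mathcal W}(y)\le\lambda V_{\mathcal W}(x)$. □

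**Proof:** Let $f(P,y):=(y^\top(\operatorname{adj}P)y)^{1/(n-1)}$. This function is continuous, and it is quasi-convex in $y$ because $\operatorname{adj}P\succeq0$. It is concave in $P$ by (1) and Minkowski's determinant inequality in dimension $n-1$.

Let $\varphi(P):=\inf_{y\in\mathcal Y}f(P,y)$ and $b:=(\lambda V_{\mathcal W}(x))^{1/(n-1)}$. Multiplying the hypothesis by $\det P$ shows that $\varphi(P)\le b$ for every positive definite $P\in\mathcal W$. For singular $P\in\mathcal W$, take a positive definite $P'\in\mathcal W$. Since $\varphi$ is concave and nonnegative,
$$(1-t)\varphi(P)\le\varphi((1-t)P+tP')\le b\qquad\forall t\in(0,1).$$
Thus $\varphi\le b$ on $\mathcal W$, and Sion's theorem gives $\inf_{\mathcal Y}V_{\mathcal W}\le\lambda V_{\mathcal W}(x)$. The infimum is attained because $\sqrt{V_{\mathcal W}}$ is a norm. ■

Each matrix in $\mathcal W$ may recommend a different successor state. Lemma 1 provides one successor that decreases $V_{\mathcal W}$ with no loss of rate.

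### B. Updates without upward jumps

Let $\mathcal Q_1,\mathcal Q_2,\ldots\subset\mathbb S^n_{\succeq0}$ be closed convex cones, each containing a positive definite matrix. Given $P_0\succ0$, define
$$\mathcal W_0:=\{P_0\},\qquad \mathcal W_j:=\{P\in\mathcal Q_j:\ P\preceq P'\text{ for some }P'\in\mathcal W_{j-1}\},\tag{2}$$
and write $V_j:=V_{\mathcal W_j}$. We take $P_0=I$ except in Section VII.

**Lemma 2.** The following holds.

(i) Each $\mathcal W_j$ is regular, and $V_j\le V_{j-1}$.

(ii) Let $P_0=I$. For any $S_1,\dots,S_j\succ0$ with $S_i^{-1}\in\mathcal Q_i$, and any $x$,
$$|x|^2\le(\Gamma^{\leftarrow})^{n-1}V_j(x)\le\Gamma^{(n-1)^2}V_j(x).\qquad\square$$

**Proof:** (i) Compactness and convexity follow by induction. A small multiple of any positive definite element of $\mathcal Q_j$ belongs to $\mathcal W_j$. Monotonicity of the adjugate gives $V_j\le V_{j-1}$.

(ii) Let $P_i:=S_i^{-1}$, $c_0:=1$ and $c_{i+1}:=c_i/\nu(S_{i+1},S_i)$. Inverting $S_i\preceq\nu(S_{i+1},S_i)S_{i+1}$ gives $c_{i+1}P_{i+1}\preceq c_iP_i$ for $0\le i\le j$. Consequently $c_jP_j\in\mathcal W_j$ and $c_jP_j\succeq I/\Gamma^{\leftarrow}$. Taking adjugates proves the first inequality.

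The largest eigenvalue of $S_i^{-1}S_{i+1}$ is $\nu(S_i,S_{i+1})$ and the smallest is $1/\nu(S_{i+1},S_i)$. Therefore
$$\nu(S_{i+1},S_i)\le\nu(S_i,S_{i+1})^{n-1}\frac{\det S_i}{\det S_{i+1}}.$$
The determinants cancel in the product over $i$. Hence $\Gamma^{\leftarrow}\le\Gamma^{n-1}$, which proves the second inequality. ■

## IV. Problem statement

### A. Plant

Consider
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m.\tag{3}$$
Fix $\lambda_c\in(0,1)$ and an integer $\tau\ge1$. Episode $j\ge1$ consists of the steps $(j-1)\tau\le k<j\tau$.

**Definition 1.** Let $\lambda_d,\chi\ge1$. A plant belongs to $\Sigma(\lambda_d,\chi)$ if it equals a constant pair $(A_j,B_j)$ on each episode $j$ and there exist $K_j,S_j$ such that, for all $j\ge1$,

- (C1) $I\preceq S_j\preceq\chi I$;
- (C2) $(A_j+B_jK_j)^\top S_j(A_j+B_jK_j)\preceq\lambda_cS_j$;
- (C3) $S_{j+1}\preceq\lambda_dS_j$.

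It belongs to $\Sigma^{\pm}(\lambda_d,\chi)$ if the certificate can also be chosen with $S_j\preceq\lambda_dS_{j+1}$. □

These are the conditioning, decay and jump bounds of [1, Theorem 4], now imposed as properties of the plant. A designer who knows the whole plant sequence can apply the gains $K_j$, and obtains exponential stability when $\lambda_c^\tau\lambda_d<1$.

### B. Controllers

A *causal controller* is a deterministic rule that computes $u(k)$ from $x(l),A(l),B(l)$, $0\le l\le k$. No regularity or gain bound is imposed. Deterministic controllers that use only measured data are special cases. Our objective is to find the parameters for which one causal controller stabilizes the whole class.

### C. Admissible matrices

Define the closed convex cone
$$\mathcal Q(A,B):=\{P\succeq0:\ z^\top APA^\top z\le\lambda_cz^\top Pz\ \ \forall z\in\ker B^\top\}.$$
Its positive definite elements are called *admissible* for $(A,B)$. We recall a standard elimination of the gain.

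**Lemma 3.** A matrix $P\succ0$ is admissible for $(A,B)$ if and only if $(A+BK)^\top P^{-1}(A+BK)\preceq\lambda_cP^{-1}$ for some $K$. □

**Proof:** Both statements hold if $\ker B^\top=\{0\}$. Otherwise, least-squares duality gives
$$\min_u\,(Ax+Bu)^\top P^{-1}(Ax+Bu)=\max_{0\ne z\in\ker B^\top}\frac{(z^\top Ax)^2}{z^\top Pz},$$
with a minimizer that is linear in $x$. The maximum of $(z^\top Ax)^2$ over $x^\top P^{-1}x\le1$ is $z^\top APA^\top z$, and the claim follows. ■

## V. Controller design and stability guarantees

### A. Known current matrices

At the start of episode $j$, apply (2) with $\mathcal Q_j=\mathcal Q(A_j,B_j)$. During the episode, use
$$u(k)\in\operatorname*{argmin}_u V_j(A_jx(k)+B_ju),\tag{4}$$
taking for instance the minimizer of least norm. This rule needs neither $\lambda_d$ nor $\chi$.

**Theorem 1.** For any plant in $\Sigma(\lambda_d,\chi)$, the closed loop (3), (4) satisfies
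$$|x(k)|^2\le\chi^{\gamma}\big(\lambda_c^\tau\lambda_d^{\gamma}\big)^{k/\tau}|x(0)|^2\qquad\forall k\ge0,$$
with $\gamma=(n-1)^2$. For any plant in $\Sigma^\pm(\lambda_d,\chi)$, the bound holds with $\gamma=n-1$. □

**Proof:** By (C2) and Lemma 3, $S_j^{-1}\in\mathcal Q_j$, so Lemma 2 applies. Lemma 3 also verifies the hypothesis of Lemma 1 for $\mathcal W_j$ and $\mathcal Y=A_jx(k)+\operatorname{im}B_j$. Hence $V_j$ contracts by $\lambda_c$ at every step of episode $j$.

Since $V_j\le V_{j-1}$ and $V_0=|\cdot|^2$, we obtain $V_j(x(k))\le\lambda_c^k|x(0)|^2$ throughout episode $j$. Conditions (C1) and (C3) give $\Gamma\le\chi\lambda_d^{j-1}$. In the two-sided case we also have $\Gamma^{\leftarrow}\le\chi\lambda_d^{j-1}$. We conclude by Lemma 2(ii) and $j-1\le k/\tau$. ■

**Remark 1.** By (1), evaluating $V_j$ is a determinant maximization problem over a chain of $j$ matrices subject to LMIs. Problem (4) is convex, but the resulting feedback is nonlinear in general and its description grows with $j$. □

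### B. Data-based version

In this subsection, (3) is an arbitrary unknown LTV plant. As in [1], [14], a data window $\mathrm d=(\widehat X,X,U)$ has $T$ states, their successors and the corresponding inputs as columns. Let $Z:=[\widehat X^\top\ U^\top]^\top$, and fix $\chi\ge1$ and $g>0$. Define $\mathcal Q(\mathrm d)$ as the set of symmetric matrices $P=\widehat XY$ such that, for some $t\ge0$,
$$\begin{bmatrix}\lambda_cP&XY\\(XY)^\top&P\end{bmatrix}\succeq0,\qquad tI\preceq P\preceq\chi tI,\qquad\|Z\|\,\|Y\|\le gt.\tag{5}$$
The first condition is implied by the design of [1, Proposition 2] when its decay rate is at most $\lambda_c$. The other two limit the conditioning and the gain. The set $\mathcal Q(\mathrm d)$ is a convex cone whose nonzero elements are positive definite. It is closed, since for $Z\neq0$ a bound on $P$ bounds both $t$ and $Y$.

Let any triggering rule produce times $k_1<k_2<\cdots$ and windows $\mathrm d_j$ with $\mathcal Q(\mathrm d_j)\ne\{0\}$. If $k_j$ is the last such time, set $k_{j+1}=\infty$. Apply (2) with $\mathcal Q_j=\mathcal Q(\mathrm d_j)$. For $k_j\le k<k_{j+1}$, use $u(k)=U_jv(k)$, where
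$$v(k)\in\operatorname*{argmin}_v\big\{V_j(X_jv):\ \widehat X_jv=x(k),\ \|Z_j\||v|\le g|x(k)|\big\}.\tag{6}$$
The mismatch matrix of [1] is $D(k):=A(k)\widehat X_j+B(k)U_j-X_j$. Define
$$\theta(k):=\Big(\sqrt{\lambda_c}+g\sqrt\chi\,\|D(k)\|/\|Z_j\|\Big)^2 .$$

**Theorem 2.** For $k_j\le k<k_{j+1}$, the closed loop (3), (6) satisfies
$$|x(k)|^2\le\big(\inf\Gamma\big)^{(n-1)^2}\,|x(k_1)|^2\prod_{l=k_1}^{k-1}\theta(l),$$
where the infimum is over all $S_1,\dots,S_j\succ0$ with $S_i^{-1}\in\mathcal Q(\mathrm d_i)$. □

**Proof:** Let $x=x(k)$, and let $P\in\mathcal W_j$ be nonzero, with $Y$ as in (5). The vector $v=YP^{-1}x$ is feasible in (6), and a Schur complement gives $(X_jv)^\top P^{-1}X_jv\le\lambda_cx^\top P^{-1}x$. Apply Lemma 1 to the image under $X_j$ of the compact convex feasible set. This yields $V_j(X_jv(k))\le\lambda_cV_j(x)$.

For each nonzero $P\in\mathcal W_j$, the condition number of $\operatorname{adj}P$ is at most $\chi$. Thus $|x|^2V_j(y)\le\chi|y|^2V_j(x)$ for all $y$. Since $x(k+1)=X_jv(k)+D(k)v(k)$, the triangle inequality for $\sqrt{V_j}$ gives $V_j(x(k+1))\le\theta(k)V_j(x)$. Lemma 2 completes the proof. ■

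The analysis in [1] pays the factor $\Gamma$ of the selection actually made, for which the conditioning bound alone gives $\Gamma\le\chi^j$. Theorem 2 pays a fixed power of the best factor in hindsight for the recorded windows. If these windows admit a common Lyapunov matrix, the total cost of the updates is therefore bounded independently of their number. As in [1], convergence still requires the mismatch to be small often enough.

## VI. Optimality of the exponent

### A. Main idea

Take $n=3$, $m=\tau=1$, $\lambda_c=1/4$ and
$$A_1=\begin{bmatrix}0&-1/32&-1/32\\4&0&0\\4&0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\\-1\end{bmatrix}.$$
Both $\operatorname{diag}(1,255,1)$ and $\operatorname{diag}(1,1,255)$ are admissible. From $x(0)=e_1$, the controller reaches $(0,4+u,4-u)$, so $|x_i(1)|\ge4$ for some $i\in\{2,3\}$.

Now choose $A_2=\frac12(e_1e_i^\top-e_ie_1^\top)$ and $B_2=0$. The state returns to the first axis with at least twice its initial size. Yet one of the two matrices is admissible at both steps, and certifies that a contraction by $1/4$ was possible. We generalize this example, then repeat it while making small changes to the certificate.

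### B. Building blocks

An *idle* episode has $A=\sqrt{\lambda_c}\,I$ and $B=0$, so every $P\succ0$ is admissible. We work with the rescaled state $y(k):=\lambda_c^{-k/2}x(k)$, which is constant during idle episodes. Its values at the start and end of an episode are denoted $y$ and $y^+$.

**Lemma 4.** Let $\mathcal I\subset\{1,\dots,n\}$ have at most $m+1$ elements, let $c\notin\mathcal I$, and let $z\ne0$ be supported on $\mathcal I$. There is a pair $(A,B)$ such that:

(i) an episode with this pair ends with $z^\top y^+=y_c$, whatever the inputs;

(ii) every diagonal $P\succ0$ with $z^\top Pz=P_{cc}$ is admissible. □

**Proof:** Let $C:=[e_c\ z]^\top$, let $R$ be the planar rotation by $\pi/(2\tau)$, and set $A:=\sqrt{\lambda_c}\,C^\dagger RC$. Choose $B$ whose columns span the vectors supported on $\mathcal I$ and orthogonal to $z$. This space has dimension $|\mathcal I|-1\le m$.

Since $CB=0$ and $CA=\sqrt{\lambda_c}RC$, the vector $Cy$ makes a quarter turn in $\tau$ steps. This proves (i).

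For $P$ as in (ii), $CPC^\top=P_{cc}I_2$. The columns of
$$PC^\top/P_{cc}-C^\dagger=\big[\,0\quad Pz/P_{cc}-z/|z|^2\,\big]$$
lie in $\operatorname{im}B$. Hence some $K$ gives $A+BK=\sqrt{\lambda_c}\,PC^\top RC/P_{cc}$, and
$$(A+BK)^\top P^{-1}(A+BK)=\lambda_cC^\top(CPC^\top)^{-1}C\preceq\lambda_cP^{-1}.\qquad\blacksquare$$

Given weights $p\in\mathbb R^n_{>0}$, call $\xi_i:=y_i^2/p_i$ the *level* of coordinate $i$. A *move from $c$ to $i$* is the episode of Lemma 4 with $\mathcal I=\{i\}$ and $z=\pm\sqrt{p_c/p_i}\,e_i$. It gives $\xi_i^+=\xi_c$, and it admits every diagonal $P\succ0$ with $P_{ii}/P_{cc}=p_i/p_c$.

Below, the matrices of each episode are chosen from the state at its start. Because the controller is deterministic and causal, this recursion defines a fixed plant sequence for each initial state. Set $r:=\min\{m,n-2\}$.

**Lemma 5.** Let $p\in\mathbb R^n_{>0}$, $|\mathcal I|=r+1$, $c\notin\mathcal I$, and $\rho_i>1$ for $i\in\mathcal I$. Let $P^{(i)}$ be $\operatorname{diag}(p)$ with its $i$th entry multiplied by $\rho_i$. For any causal controller and any past, one can choose the next $2r$ episodes and an index $s\in\mathcal I$ such that:

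(i) $P^{(s)}$ is admissible in all these episodes;

(ii) $y_c^2$ is multiplied by at least $n^{-2r}\prod_{i\in\mathcal I\setminus\{s\}}\rho_i$. □

**Proof:** Start with $\mathcal J=\mathcal I$, and repeat the following while $|\mathcal J|\ge2$. For $i\in\mathcal J$, set
$$\zeta_i:=\frac{(\rho_i-1)^{-1}}{1+\sum_{l\in\mathcal J}(\rho_l-1)^{-1}},\qquad z_i:=\sqrt{\zeta_ip_c/p_i},$$
and let the other entries of $z$ vanish. Then $\rho_i\zeta_i+\sum_{l\in\mathcal J\setminus\{i\}}\zeta_l=1$. It follows that $z^\top P^{(i)}z=p_c$ and $\zeta_i\le1/\rho_i$ for every $i\in\mathcal J$.

Play the episode of Lemma 4 for this $z$. It admits every $P^{(i)}$, $i\in\mathcal J$, and $z^\top y^+=y_c$ implies
$$\sum_{i\in\mathcal J}\sqrt{\zeta_i\xi_i^+}\ge\sqrt{\xi_c}.$$
Thus $\xi_i^+\ge\rho_i\xi_c/n^2$ for some $i\in\mathcal J$. Play the move from $i$ to $c$, which admits $P^{(l)}$ for every $l\in\mathcal J\setminus\{i\}$, and delete $i$ from $\mathcal J$.

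These two episodes multiply $\xi_c$ by at least $\rho_i/n^2$. After $r$ repetitions, let $s$ be the remaining index. ■

We call this sequence of episodes a *round*, and $s$ its *survivor*.

### C. Lower bound

**Theorem 3.** Let $r=\min\{m,n-2\}$.

(i) If $\lambda_c^\tau\lambda_d^{1+nr}>1$, there exist $\chi$ and a finite set of modes with the following property. For every causal controller and every $x(0)\ne0$, some plant in $\Sigma(\lambda_d,\chi)$ using only these modes gives
$$\limsup_{k\to\infty}\frac1k\ln|x(k)|>0 .$$

(ii) If $\lambda_c^\tau\lambda_d^{1+r}>1$, the same holds for $\Sigma^\pm(\lambda_d,\chi)$. □

**Proof:** In both cases $\lambda_d>1$. We build blocks of fixed length, each of which at least doubles $\max_ix_i^2$, and concatenate them.

(i) *Parameters.* For $\varepsilon\in(0,1)$ and an integer $M\geq1$, let
$$\gamma':=1-n+(r+1)\,\varepsilon\sum_{t=0}^{M-1}(1-\varepsilon)^{t/n}.$$
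Letting $M\to\infty$ and then $\varepsilon\to0$ gives $\gamma'\to1+nr$. Fix $\varepsilon,M$ with $\lambda_c^\tau\lambda_d^{\gamma'}>1$. Then fix an integer $N\ge M(2r+1)+1$ such that
$$n^{-2rM}\big(\lambda_c^\tau\lambda_d^{\gamma'}\big)^N\ge2,\tag{7}$$
and put $\Lambda:=N\ln\lambda_d$.

*One block.* Write $p_i=e^{\Lambda(1-g_i)}$ and start with $g_1=\dots=g_n=1$. The current coordinate $c$ is initially one that maximizes $|x_c|$. For $t=0,\dots,M-1$, proceed as follows.

1. Let $\mathcal I$ consist of $r+1$ indices with the largest $g_i$. If $c\in\mathcal I$, move from $c$ to an index outside $\mathcal I$, which becomes the current coordinate. Such an index exists since $r+1<n$.
2. Play a round with $\rho_i=e^{\Lambda\varepsilon g_i}$.
3. For its survivor $s$, replace $g_s$ by $(1-\varepsilon)g_s$. This multiplies $p_s$ by $\rho_s$ and leaves $p_c$ unchanged.

After the last round, pick $i\ne c$, raise $p_i$ to $e^\Lambda$, and move from $c$ to $i$. Add idle episodes until the block has $N$ episodes. Only finitely many modes can occur.

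*Growth.* Before round $t$, the product of the $g_i$ is $(1-\varepsilon)^t$. The choice of $\mathcal I$ and the arithmetic–geometric mean inequality give
$$\sum_{i\in\mathcal I}g_i\ge(r+1)(1-\varepsilon)^{t/n}.$$
By Lemma 5, round $t$ increases the logarithm of the current level by at least
$$\Lambda\big((r+1)\varepsilon(1-\varepsilon)^{t/n}-\varepsilon g_s\big)-2r\ln n .$$
The terms $\varepsilon g_s$ add up to the total decrease of $\sum_ig_i$, which is at most $n$. The moves outside the rounds preserve the current level, and the last one ends at a coordinate of weight $e^\Lambda$.

The block therefore multiplies $\max_iy_i^2$ by at least $n^{-2rM}e^{\Lambda\gamma'}$. By (7), it at least doubles $\max_ix_i^2$.

*Certificate.* Assign to each episode of a round the matrix $P^{(s)}$ of that round, and to every other episode the current $\operatorname{diag}(p)$. These matrices are admissible, and within a block they satisfy
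$$I\preceq P_1\preceq\dots\preceq P_N\preceq\lambda_d^NI.$$
Set $S_l:=\lambda_d^{N+l}P_l^{-1}$. Then (C1) holds with $\chi=\lambda_d^{2N}$, (C2) holds by Lemma 3, and (C3) holds within each block. Between blocks, (C3) follows because every block has $S_N\succeq\lambda_d^NI$ and $S_1\preceq\lambda_d^{N+1}I$.

(ii) Let $\rho:=\lambda_d^{2M}$, $p=(1,\dots,1)$, and let $c$ maximize $|x_c|$. A block consists of:

1. $M$ idle episodes;
2. one round with all $\rho_i=\rho$, after which the survivor's weight $p_s$ is set to $\rho$;
3. a move from $c$ to $s$;
4. $M$ further idle episodes.

It multiplies $\max_ix_i^2$ by at least
$$n^{-2r}\lambda_c^{(2r+1)\tau}\big(\lambda_c^\tau\lambda_d^{1+r}\big)^{2M},$$
which exceeds $2$ for large $M$.

For the certificate, start from $S=\lambda_d^MI$. At each of the first $M$ episodes, divide $S_{ss}$ by $\lambda_d$ and multiply the other diagonal entries by $\lambda_d$. Then $S^{-1}$ is proportional to $P^{(s)}$, and we keep it during the round and the move. Undo these changes over the last $M$ episodes. This proves membership in $\Sigma^\pm(\lambda_d,\lambda_d^{2M})$. ■

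Since $1+n(n-2)=(n-1)^2$, Theorems 1 and 3 give the announced threshold.

**Corollary 1.** Let $m\ge n-2$ and $\omega:=\lambda_c^\tau\lambda_d^{(n-1)^2}$.

- If $\omega<1$, controller (4) exponentially stabilizes $\Sigma(\lambda_d,\chi)$ for every $\chi$.
- If $\omega=1$, it keeps all solutions bounded.
- If $\omega>1$ and $\chi$ is large enough, no causal controller keeps all solutions bounded.

For $\Sigma^\pm(\lambda_d,\chi)$, the same statements hold with $\omega=\lambda_c^\tau\lambda_d^{n-1}$. □

This does not contradict [1, Theorem 4], whose hypotheses concern the selected matrices. It shows that their mere existence cannot replace those hypotheses without a dimension-dependent loss, even if identification is exact and instantaneous.

**Remark 2.** The modes above are Schur stable but not controllable. For $\tau\ge n$ this is unavoidable, since a known controllable mode can be steered to the origin within one episode. Under any fixed gain bound $|u|\le\bar g|x|$, however, Theorem 3 also holds with controllable modes.

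Indeed, run the construction with a slightly smaller $\lambda_c$ and replace each mode by a controllable pair within distance $\eta$. Only finitely many gains and Lyapunov matrices occur, so (C2) holds for small $\eta$. Within a block, the state is bounded by a fixed multiple of its initial norm. Each identity in Lemma 4(i) thus acquires an error of $O(\eta)$ times that norm, and the growth factor remains at least $2-O(\eta)$. □

## VII. Case study: a common Lyapunov function and limited memory

Let $\Sigma_0(\chi)$ be the class of plants in Definition 1 that admit a constant certificate $S_j=S$. By Theorem 1, controller (4) stabilizes this class for every $\tau$, using the entire past. Motivated by the question of window length in [1, Remark 5], we ask how much of the past is needed.

Let $T$ be a multiple of $\tau$. A *$T$-reset controller* computes $u(k)$ by a fixed function of the states and matrices seen since the last multiple of $T$. A *$T$-window controller* uses, for $k\ge T$, a fixed function of those seen at times $k-T,\dots,k$. Past inputs are not arguments of these functions, since they could serve as unlimited storage. In particular, the scheme of [1], which stores inputs and a gain, is not of either type.

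**Theorem 4.** Let $n\ge3$.

(i) If $\chi^{n-2}\lambda_c^T<1$, some $T$-reset controller exponentially stabilizes $\Sigma_0(\chi)$.

(ii) If $m\ge n-2$ and $\chi^{n-2}\lambda_c^T\ge n^{2n}\lambda_c^{-2n\tau}$, then every $T$-reset or $T$-window controller has a nonzero periodic solution on some plant in $\Sigma_0(\chi)$. □

**Proof:** (i) Choose $\varepsilon>0$ with $(1+\varepsilon)^{n-1}\chi^{n-2}\lambda_c^T<1$. Let $x_0$ be the state at a reset. If $x_0=0$, apply zero inputs. Otherwise, let $\Pi$ be the orthogonal projector onto the span of $x_0$, and restart (2), (4) with
$$P_0:=I-\Pi+(\chi/\varepsilon)\Pi .$$
By (1), $V_0(x_0)=|x_0|^2$.

The matrix $P:=\chi S^{-1}$ is always admissible and satisfies $I\preceq P\preceq\chi I$. Let $\mu:=\lambda_{\max}(N_{x_0}^\top PN_{x_0})\in[1,\chi]$. Young's inequality gives
$$P\preceq(1+\varepsilon)\mu(I-\Pi)+(1+\varepsilon^{-1})\chi\Pi\preceq(1+\varepsilon)\mu P_0 .$$
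Hence $P/((1+\varepsilon)\mu)\in\mathcal W_j$ for all $j\ge1$. Moreover, (1) gives $x_0^\top(\operatorname{adj}P)x_0\ge\mu|x_0|^2$. The state $x$ reached $k\le T$ steps after the reset therefore satisfies
$$x^\top(\operatorname{adj}P)x\le((1+\varepsilon)\mu)^{n-1}\lambda_c^k|x_0|^2\le(1+\varepsilon)^{n-1}\chi^{n-2}\lambda_c^k\,x_0^\top(\operatorname{adj}P)x_0 .$$
Thus one fixed positive definite form contracts over every period, with bounded growth in between.

(ii) Here $r=n-2$. For a window controller, set $L:=T+(2r+1)\tau$. For a reset controller, let $L$ be the least multiple of $T$ that is at least $(2r+1)\tau$. In both cases $L\le T+2n\tau$.

Start at $x(0)=e_1$ and idle for $L-(2r+1)\tau$ steps. Play one round with $p=(1,\dots,1)$, $c=1$ and all $\rho_i=\chi$. Choose the sign in its last move so that $b:=x_1(L-\tau)>0$. By Lemma 5 and the hypothesis,
$$\lambda_c^\tau b^2\ge\lambda_c^Ln^{-2r}\chi^r\ge1.$$
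Finish with one episode having $A=b^{-1/\tau}e_1e_1^\top$ and $B=0$. It admits every diagonal $P\succ0$, because $b^{-2/\tau}\le\lambda_c$, and it gives $x(L)=e_1$.

Repeat these $L$ steps periodically. Whenever $B\ne0$, the controller sees the same information as in the first cycle, so the solution is periodic. The matrix $P^{(s)}$ is admissible throughout and has condition number $\chi$. Hence the plant belongs to $\Sigma_0(\chi)$. ■

For $n\ge3$ and $m\ge n-2$, the shortest stabilizing reset period is therefore
$$\frac{(n-2)\ln\chi}{\ln(1/\lambda_c)},$$
up to an additive constant independent of $\chi$.

## VIII. Conclusions

An episodic quadratic certificate can be exploited without being known, provided the current plant matrices are available. Uniformly over the conditioning of the certificate, the price is a factor $(n-1)^2$ in the dwell time, and this factor is exact with at least $n-2$ inputs. The lower bound applies to every deterministic data-based scheme.

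Two questions remain open. For $m<n-2$, we only locate the factor between $1+nm$ and $(n-1)^2$. For unknown matrices, Theorem 2 bounds the effect of the mismatch but does not ensure that informative windows are collected, so the additional price of learning is not determined.
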